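\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\oK}{\overline{\mathcal{K}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{The Exact Scope of Duality for Restricted $f$-GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A duality theorem of Liu and Chaudhuri describes what a generative adversarial network with a restricted discriminator minimizes: the sum of a moment-matching cost and an $f$-divergence, joined through an intermediate distribution. The theorem assumes a convex, shift invariant regularizer on the discriminator, and the intermediate distribution may be only finitely additive.

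We replace both assumptions by one condition that is necessary and sufficient for the duality to hold for all generators. For differentiable $f$, the condition says that every shifted average of discriminators is matched, pointwise in the generated sample and up to an arbitrarily small mean error, by a single discriminator. A parallel condition decides when countably additive intermediate distributions suffice, including for the Jensen--Shannon divergence. We also bound the duality gap of a non-convex class from above and below, with no dependence on dimension and with optimal exponents for KL-GANs. Finally, for the standard divergences, we show that a compact, Lipschitz-parametrized architecture satisfies the duality on all data sets only if it defines a linear $f$-GAN.
\end{abstract}

\section{Introduction}

A generative adversarial network (GAN) \cite{Goo14} fits a generator to data by playing it against a discriminator. When the generator cannot reproduce the data distribution, the outcome depends on which errors the discriminator penalizes. To compare GANs with classical estimators, one therefore needs to describe the objective that a given discriminator class imposes on the generator.

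Liu and Chaudhuri \cite{LC18} gave such a description for $f$-GANs \cite{NCT16}. The objective is an infimal convolution: the data are moved to an intermediate distribution, at a cost measured by the moments that the discriminator can see, and this distribution is compared with the generator in $f$-divergence. For the KL-divergence, this combines the method of moments with maximum likelihood. Their theorem and its later versions \cite{FT18,BDK22,HDN26} assume convexity of the discriminator class, which neural networks generally lack. For arbitrary classes, one of the two inequalities is known \cite{BDK22}. There is also a difficulty in the conclusion. The intermediate distribution of \cite{LC18} is finitely additive, and for the divergence of the original GAN it cannot always be replaced by an ordinary probability measure.

In this paper we determine when the duality holds, in both its finitely additive and its countably additive form (Theorem~\ref{thm:main}). The sample space is any measurable space, and the regularizer need not be convex, shift invariant, semi-continuous or coercive. The harder direction is necessity. Duality only provides a good discriminator for each generator separately, and we deduce from it the existence of one discriminator that does well at almost all generated samples at once.

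We then ask what happens when the condition fails. Theorem~\ref{thm:gap} measures the duality gap by the geometry of the class. For compact classes it implies that the KL-divergence is a universal test: if the KL-GAN objective is an infimal convolution of the KL-divergence with any cost at all, then the duality holds for every $f$ (Corollary~\ref{cor:compact}). Theorem~\ref{thm:rigid} draws the consequence for architectures with finitely many parameters.

\section{Preliminaries}

Fix a measurable space $(\Omega,\Sigma)$. Let $B$ be the space of bounded measurable functions with the uniform norm. We write $\cP$ and $\cP_c$ for the finitely additive and the countably additive probability measures. The data distribution is $P\in\cP$, and the distribution of the generator is $Q\in\cP_c$. For a real number $t$, put $t_+=\max\{t,0\}$ and $t_-=(-t)_+$.

\subsection{\texorpdfstring{$f$}{f}-Divergences}

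As in \cite{LC18}, the function $f:\R\to(-\infty,\infty]$ is always convex and lower semi-continuous, infinite on $(-\infty,0)$, finite near $1$, and zero at $1$. Its conjugate $f^*(t)=\sup_s\{st-f(s)\}$ is non-decreasing, and $\inf_t\{f^*(t)-t\}=0$. For $P'\in\cP$ set
\[
\bar D_f(P'\|Q)=\sup_{h\in B}\ \E_{P'}[h]-\E_Q[f^*(h)].
\]
If $P'$ has a density $r$ with respect to $Q$, this is the usual divergence $\E_Q[f(r)]$ \cite{LC18}.

\begin{definition}[smooth, moderate]
We call $f$ \emph{smooth} if it is finite and differentiable on $(0,\infty)$. We call $f$ \emph{moderate} if either $f(s)/s\to\infty$ as $s\to\infty$, or $f$ is finite on $(0,\infty)$ and $f(s/2)\le C(1+|f(s)|)$ for some constant $C$ and all $0<s\le1$.
\end{definition}

Every $f$ with $f(0)<\infty$ is moderate. The KL, reverse KL, Jensen--Shannon, squared Hellinger and $\chi^2$ divergences are all smooth and moderate.

\subsection{Restricted \texorpdfstring{$f$}{f}-GANs and Their Duals}

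A \emph{regularizer} is any function $\lambda:B\to(-\infty,\infty]$ whose domain $\dom\lambda=\{\lambda<\infty\}$ is non-empty. It is \emph{shift invariant} if $\lambda(h+b)=\lambda(h)$ for all constants $b$. The generator of a restricted $f$-GAN minimizes
\[
D_{f,\lambda}(P\|Q)=\sup_{h\in\dom\lambda}\ \E_P[h]-\E_Q[f^*(h)]-\lambda(h).
\]
A discriminator class $H\subseteq B$ corresponds to the regularizer that is $0$ on $H$ and $\infty$ elsewhere. In that case we write $H$ in place of $\lambda$.

With $\lambda^*(P-P')=\sup_h\{\E_P[h]-\E_{P'}[h]-\lambda(h)\}$, the two dual objectives are
\begin{align*}
I_{f,\lambda}(P\|Q)&=\inf_{P'\in\cP}\ \lambda^*(P-P')+\bar D_f(P'\|Q),\\
I^c_{f,\lambda}(P\|Q)&=\inf_{P'\in\cP_c,\ P'\ll Q}\ \lambda^*(P-P')+\E_Q[f(dP'/dQ)].
\end{align*}
When $f$, $\lambda$ and $P$ are fixed, we abbreviate these three quantities to $D(Q)$, $I(Q)$ and $I^c(Q)$. The definitions give $D\le I\le I^c$. The main theorem of \cite{LC18} states that $D=I$ when $\lambda$ is convex and shift invariant.

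Those assumptions do not imply $D=I^c$. Take $\Omega=[0,1]$, $P=\delta_0$, $Q$ uniform, and $H$ the class of affine functions. Suppose that $f(0)$ and $\kappa=\lim_{s\to\infty}f(s)/s$ are finite, as they are for Jensen--Shannon. Then $f^*\ge-f(0)$, and an affine $h$ with $\E_Q[f^*(h)]<\infty$ satisfies $h\le\kappa$. Hence $D(Q)\le\kappa+f(0)$. On the other hand $I^c(Q)=\infty$, because no probability density on $[0,1]$ has mean zero.

\section{Main Result}

\subsection{Additional Notations}

To each $h\in\dom\lambda$ we attach its \emph{centered version} and its \emph{loss},
\[
\tilde h=h-\E_P[h]+\lambda(h),\qquad \ell_h=f^*(h)-\E_P[h]+\lambda(h).
\]
The value $\ell_h(x)$ is what the discriminator $h$ loses when the generator outputs $x$, and $D(Q)=-\inf_h\E_Q[\ell_h]$. Put
\[
\cK_0=\{\tilde h:h\in\dom\lambda\},\qquad \cK=\conv\cK_0 .
\]
Let $\oK_Q$ be the set of $u\in B$ that lie in the weak* closure of $\cK+L^\infty_+(Q)$ in $L^\infty(Q)$. For $u\in B$ and $b\in\R$ define
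\[
\ell_{u,b}=f^*(u+b)-b,\qquad \cR_Q(u)=\inf_{b\in\R}\E_Q[\ell_{u,b}].
\]
Each loss is bounded below, and $\ell_h=\ell_{\tilde h,b}$ for $b=\E_P[h]-\lambda(h)$. The functions $\ell_{u,b}$ with $u\in\cK$ are the losses that the discriminator could achieve if it were allowed to average its functions, pay the average penalty, and add a constant.

\begin{definition}[completeness]
Let $\cC\subseteq B$. The regularizer $\lambda$ is \emph{complete for $\cC$ at $Q$} if
\[
\inf_{h\in\dom\lambda}\E_Q\big[(\ell_h-\ell_{u,b})_+\big]=0
\]
for all $u\in\cC$ and $b\in\R$ with $\ell_{u,b}\in L^1(Q)$. It is \emph{complete after randomization} if this holds when finite convex combinations of the losses $\ell_h$ are allowed in place of a single loss.
\end{definition}

Finally, $[Q]$ denotes the set of probability measures $wQ$ for which both $w$ and $1/w$ are bounded.

\subsection{General Result}

\begin{theorem}\label{thm:main}
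Let $\lambda$ be any regularizer, $P\in\cP$ and $Q\in\cP_c$, with $D_{f,\lambda}(P\|Q)<\infty$. Consider the following statements.
\begin{enumerate}
\item[(i)] $D_{f,\lambda}(P\|Q')=I_{f,\lambda}(P\|Q')$ for every $Q'\in[Q]$.
\item[(ii)] $\lambda$ is complete for $\cK$ at $Q$ after randomization.
\item[(iii)] $\lambda$ is complete for $\cK$ at $Q$.
\end{enumerate}
For every $f$, (i) and (ii) are equivalent and follow from (iii). If $f$ is smooth, all three are equivalent.

If $f$ is moderate, the same conclusions hold with $I^c_{f,\lambda}$ in place of $I_{f,\lambda}$ and $\oK_Q$ in place of $\cK$.
\end{theorem}

Both dualities are trivial when $D(Q)=\infty$. So each of them holds for all generators exactly when its completeness condition holds at every $Q$ with $D(Q)<\infty$.

The theorem of \cite{LC18} is a special case. Suppose that $\lambda$ is convex and shift invariant, and let $u=\sum_i\theta_i\tilde h_i\in\cK$. Then $h=\sum_i\theta_ih_i$ satisfies $\tilde h\le u$. A suitable shift of $h$ therefore has loss $\ell_{\tilde h,b}\le\ell_{u,b}$, which gives (iii).

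Differentiability is precisely what allows randomization to be removed.

\begin{proposition}\label{prop:kink}
If $f$ is finite on $(0,\infty)$ but not smooth, there is an example on three points in which (i) holds and (iii) fails.
\end{proposition}

The countably additive half of Theorem~\ref{thm:main} rests on a formula for $I^c$ that is valid for every regularizer. By comparison, $I(Q)=-\inf_{\cK}\cR_Q$ (Lemma~\ref{lem:dual}).

\begin{theorem}\label{thm:ca}
If $f$ is moderate, then for every regularizer $\lambda$, $P\in\cP$ and $Q\in\cP_c$,
\[
I^c_{f,\lambda}(P\|Q)=-\inf_{u\in\oK_Q}\cR_Q(u).
\]
\end{theorem}

\subsection{The Size of the Duality Gap}

In this subsection $\lambda$ is shift invariant, as it is for a network with an unpenalized output bias. We measure its failure to be convex by two one-sided distances that do not involve $f$:
\[
\delta=\sup_{u\in\cK}\ \inf_{v\in\cK_0}\ \sup_{x\in\Omega}\,(v(x)-u(x))_+,
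\qquad
\Delta=\sup_{\mu\in\cP_c}\ \sup_{u\in\cK}\ \inf_{v\in\cK_0}\ \E_\mu[(v-u)_+].
\]
We have $\Delta\le\delta$, and both vanish when $\lambda$ is convex. The worst-case gap is
\[
\Gamma_f=\sup\{I(Q)-D(Q):Q\in\cP_c,\ D(Q)<\infty\},
\]
with $\sup\emptyset=0$. We write $\Gamma_{\KL}$ when $f(s)=s\log s$.

\begin{theorem}\label{thm:gap}
Let $\lambda$ be shift invariant and $P\in\cP$.
\begin{enumerate}
\item[(a)] $\Gamma_f\le\delta$ for every $f$. If $\cK_0$ is compact in the topology of pointwise convergence, then $\sup_f\Gamma_f=\delta$.
\item[(b)] If $|v|\le M$ for all $v\in\cK_0$, then
\[
\log\big(1+\Delta^2/4\big)\ \le\ \Gamma_{\KL}\ \le\ \log\big(1+e^{2M}\Delta\big).
\]
As $\Delta\to0$, neither power of $\Delta$ can be improved, even on a two-point space with $M=2$.
\end{enumerate}
\end{theorem}

For compact classes, the criterion takes a form that does not depend on the divergence.

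\begin{corollary}\label{cor:compact}
Let $\lambda$ be shift invariant and $P\in\cP$, and suppose that $\cK_0$ is compact in the topology of pointwise convergence. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $u\in\cK$ there is $v\in\cK_0$ with $v\le u$.
\item[(b)] $D_{f,\lambda}(P\|Q)=I_{f,\lambda}(P\|Q)$ for every $f$ and every $Q\in\cP_c$.
\item[(c)] $D_{f,\lambda}(P\|Q)=I^c_{f,\lambda}(P\|Q)$ for every moderate $f$ and every $Q\in\cP_c$.
\item[(d)] For $f(s)=s\log s$, there is a function $W:\cP_c\to(-\infty,\infty]$ such that
\[
D_{f,\lambda}(P\|Q)=\inf_{P'\in\cP_c}W(P')+\KL(P'\|Q)\qquad\text{for every }Q\in\cP_c .
\]
\end{enumerate}
\end{corollary}

Thus, when (a) fails, the description of a KL-GAN as a combination of moment matching and maximum likelihood cannot be repaired by changing the moment-matching cost.

\subsection{Implication for Parametric \texorpdfstring{$f$}{f}-GANs}

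A \emph{linear $f$-GAN} \cite{LBC17,LC18} uses a class $\{a^\top\varphi+b:a\in A,\ b\in\R\}$, where $\varphi$ is a finite vector of bounded features and $A$ is convex. These turn out to be the only architectures with finitely many parameters that satisfy the duality on all data sets.

\begin{theorem}\label{thm:rigid}
Let $f$ be smooth and strictly convex on $(0,\infty)$, with $f'$ unbounded. Let $H=\{h_\theta+b:\theta\in\Theta,\ b\in\R\}\subseteq B$, where $\Theta\subset\R^p$ is non-empty and compact and $\theta\mapsto h_\theta(x)$ is Lipschitz for each $x$. Then $D_{f,H}(P\|Q)=I_{f,H}(P\|Q)$ for all empirical distributions $P$ and all finitely supported $Q$ if and only if $H$ is the class of a linear $f$-GAN with at most $p+1$ features.
\end{theorem}

The five divergences named in Section 2.1 satisfy these assumptions. So does any network with Lipschitz activations, bounded inputs, a compact set of weights and a free output bias, whatever its depth. If its functions span an infinite-dimensional space, the duality fails on some data set.

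For a \emph{given} data set, a non-convex class can satisfy the duality exactly. Let $\Omega\subset\R^d$ be bounded, with the $\ell_\infty$ metric and its Borel $\sigma$-algebra, and let $P$ be supported on $x_1,\dots,x_n$. Let $H$ be any shift invariant class of $1$-Lipschitz functions that contains all functions $\max_i\{a_i-\|x-x_i\|_\infty\}$. Norm-constrained MaxMin networks \cite{ALG19} of width $O(nd)$ and depth $O(\log(2nd))$ are an example, since they can compute these functions by binary trees of minima and maxima. Every $1$-Lipschitz $u$ lies above its McShane extension \cite{McS34} $\max_i\{u(x_i)-\|x-x_i\|_\infty\}$ and agrees with it on the data. So $H$ has the same objective as the class of all $1$-Lipschitz functions, to which Corollary~\ref{cor:compact} applies. Hence $D_{f,H}(P\|Q)=I^c_{f,H}(P\|Q)$ for every moderate $f$ and every $Q$.

\section{Related Work}

The closest work is \cite{LC18}, which builds on the variational representation of \cite{RRGP12}. The functional $\cR_Q$, the optimized certainty equivalent of \cite{BT07}, is central to their proof. Lemma~\ref{lem:dual} below is their theorem in another form, and we include its short proof for completeness.

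Farnia and Tse \cite{FT18} prove a duality for convex sets of continuous functions on a compact space. They treat neural networks by passing to the convex hull and approximating its elements by averages of networks. The duality is related to autoencoders in \cite{HNW19}, and developed for the KL-divergence in \cite{DM19} and for Wasserstein costs in \cite{Ter21}. Birrell et al.\ \cite{BDK22} prove $D\le I^c$ for arbitrary classes. They prove equality on Polish spaces for closed convex classes of continuous functions, under conditions on $f$ that include finiteness of $f^*$. Husain, De Bortoli and Nock \cite{HDN26} work with convex classes and recover the intermediate distribution from an optimal discriminator. These works give sufficient conditions for duality. We do not know of an earlier necessary and sufficient condition, or of an earlier general lower bound on the gap.

Several ideas in the proofs have classical sources. Completeness is modeled on Wald's essentially complete classes \cite{Wal50}, and the equivalence of (i) and (ii) is a separation argument of the kind used to compare experiments \cite{LeC64}. Replacing convexity by domination, as a sufficient condition in minimax theorems, goes back to Fan \cite{Fan53}. The principle that smoothness of a dual problem forces convexity of the primal appears in work on Chebyshev sets \cite{Asp69} and conjugate functions \cite{Sol93}. In our setting the convexity obtained is only one-sided, and the argument takes place in $L^1$ without compactness.

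Lemma~\ref{lem:density} is a part of Rockafellar's description of conjugates of integral functionals on $L^\infty$ \cite{Roc71}. The approximation step in Theorem~\ref{thm:ca} is in the spirit of Bukhvalov and Lozanovskii \cite{BL73}. The link between weak* closedness and countably additive representations is familiar from the theory of risk measures \cite{Del02}.

\section{Conclusion}

We have characterized the regularizers for which a restricted $f$-GAN minimizes an infimal convolution, over finitely additive or over countably additive distributions. The criterion depends on the data. Non-convex networks can meet it on a given sample, but under the assumptions of Theorem~\ref{thm:rigid} only linear architectures meet it on all samples.

Our discriminators are bounded functions, and we do not address training. The two-sided estimate of the gap for a fixed divergence is proved only for KL. Extending it to other smooth divergences is a natural next question.

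\appendix

\section{Preliminaries for the Proofs}

Besides the Hahn--Banach and Krein--\v{S}mulian theorems, we use three published results. The first is Fan's minimax theorem applied to a weak* compact order interval of $L^\infty(Q)$.

\begin{theorem}[\cite{Fan53}]\label{thm:fan}
If $A\subseteq L^1(Q)$ is non-empty and convex and $\alpha\le\beta$ are real numbers, then
\[
\inf_{y\in A}\ \max_{\alpha\le w\le\beta}\E_Q[wy]=\max_{\alpha\le w\le\beta}\ \inf_{y\in A}\E_Q[wy],
\]
where $w$ ranges over measurable functions.
\end{theorem}

\begin{theorem}[\cite{Eke74}]\label{thm:ekeland}
Let $\Psi$ be continuous and bounded below on a closed subset $A$ of a Banach space. For $y_0\in A$ and $\epsilon>0$ there is $y^\star\in A$ such that $\Psi(y^\star)\le\Psi(y_0)$ and $\Psi(y^\star)\le\Psi(y)+\epsilon\|y-y^\star\|$ for all $y\in A$.
\end{theorem}

\begin{theorem}[\cite{YH52}]\label{thm:yh}
Every $P'\in\cP$ is the sum of a non-negative countably additive measure and a non-negative finitely additive measure $P_s$ with the following property. For every $Q\in\cP_c$ there are sets $E_k\in\Sigma$ with $Q(E_k)\to0$ and $P_s(\Omega\setminus E_k)=0$.
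\end{theorem}

We write $\gamma(s,t)=f(s)+f^*(t)-st\ge0$ for the Fenchel--Young gap.

\begin{fact}\label{fact:gap}
If $f$ is finite near $s$ and $\gamma(s,t_k)\to0$, then the distance from $t_k$ to $\partial f(s)$ tends to $0$.
\end{fact}
\begin{proof}
The function $\gamma(s,\cdot)$ is convex and non-negative, and its zero set is the non-empty compact interval $\partial f(s)$.
\end{proof}

\begin{fact}\label{fact:R}
The functional $\cR_Q$ is finite, convex, monotone and $1$-Lipschitz on $B$. It depends only on the $Q$-a.e.\ class of its argument, and $\cR_Q(c)=c$ for constants $c$. Moreover,
\[
\bar D_f(P'\|Q)=\sup_{u\in B}\E_{P'}[u]-\cR_Q(u).
\]
If $\lambda$ is shift invariant, then $D(Q)=-\inf_{\cK_0}\cR_Q$. If $f(s)=\tau s\log s$ with $\tau>0$, then $\cR_Q(u)=\tau\log\E_Q[e^{u/\tau}]$.
\end{fact}
\begin{proof}
Since $\inf_t\{f^*(t)-t\}=0$, we have $\cR_Q(c)=c$. A change of $b$ gives $\cR_Q(u+c)=\cR_Q(u)+c$, and monotonicity is inherited from $f^*$. These imply finiteness and the Lipschitz bound. Convexity follows from the joint convexity of $\E_Q[\ell_{u,b}]$ in $(u,b)$. The three formulas follow by optimizing over an additive constant.
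\end{proof}

For a non-empty set $\cC\subseteq B$, let $W_\cC(P')=-\inf_{u\in\cC}\E_{P'}[u]$. Note that $W_\cK(P')=\lambda^*(P-P')$.

\begin{lemma}[cf.\ \cite{LC18}]\label{lem:dual}
If $\cC\subseteq B$ is non-empty and convex, then
\[
-\inf_{\cC}\cR_Q=\min_{P'\in\cP}\ W_\cC(P')+\bar D_f(P'\|Q).
\]
In particular $I(Q)=-\inf_\cK\cR_Q$, and the infimum defining $I(Q)$ is attained.
\end{lemma}
\begin{proof}
Put $m=\inf_\cC\cR_Q$. Fact~\ref{fact:R} gives $W_\cC(P')+\bar D_f(P'\|Q)\ge-m$ for all $P'$, so we may assume that $m$ is finite. The open convex set $\{(u,t):t>\cR_Q(u)\}$ is disjoint from $\cC\times\{m\}$. Hence there is a non-zero pair $(L,\beta)\in B^*\times\R$ such that
\[
\beta t-L(u)\ge\beta m-L(u')\qquad\text{whenever }t>\cR_Q(u)\text{ and }u'\in\cC .
\]
Here $\beta\ge0$, and $\beta=0$ would force $L=0$. Normalizing to $\beta=1$, we obtain
\begin{equation}\label{eq:sep}
\sup_{u\in B}\{L(u)-\cR_Q(u)\}\le\inf_\cC L-m<\infty .
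\end{equation}
Testing with constants gives $L(1)=1$. Testing with large multiples of a function $u\le0$ gives $L(u)\le0$. So $L=\E_{P'}$ for some $P'\in\cP$, and \eqref{eq:sep} says that $W_\cC(P')+\bar D_f(P'\|Q)\le-m$.
\end{proof}

\begin{lemma}\label{lem:density}
Let $P'\in\cP$ satisfy $\bar D_f(P'\|Q)<\infty$. There is $r\in L^1_+(Q)$ with $rQ\le P'$ and $f(r)\in L^1(Q)$ such that
\begin{equation}\label{eq:density}
\bar D_f(P'\|Q)\ge\E_Q[f(r)]+\E_{P'}[g]-\E_Q[rg]
\end{equation}
for all $g\in B$ with $f^*(g)\in L^1(Q)$. If $f(s)/s\to\infty$, then $P'=rQ$.
\end{lemma}
\begin{proof}
If $Q(E)=0$, then $kP'(E)\le\bar D_f(P'\|Q)+\cR_Q(k1_E)=\bar D_f(P'\|Q)$ for all $k$, so $P'(E)=0$. Theorem~\ref{thm:yh} therefore gives $P'=rQ+P_s$, together with sets $E_k$.

Let $u\in B$ have $f^*(u)\in L^1(Q)$. Test the definition of $\bar D_f$ with the function equal to $g$ on $E_k$ and to $u$ elsewhere. Letting $k\to\infty$ gives
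\[
\bar D_f(P'\|Q)\ge\E_Q[ru-f^*(u)]+\int g\,dP_s .
\]
Choose $t_1,t_2,\dots$ dense in $\dom f^*$. The functions $\max_{j\le k}\{rt_j-f^*(t_j)\}$ are integrable, increase to $f(r)$, and have the form $ru-f^*(u)$ with $u$ simple. Monotone convergence gives \eqref{eq:density}. Taking $g=t_1$ shows that $f(r)$ is integrable.

If $f(s)/s\to\infty$, then $f^*$ is finite everywhere. Large constants $g$ in \eqref{eq:density} then force $\E_Q[r]=1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ca}}

Call $\rho\in L^1_+(Q)$ a density if $\E_Q[\rho]=1$, and write $W(\rho)=W_\cK(\rho Q)$. An element of $L^1(Q)$ that is bounded below as a functional on $\cK+L^\infty_+(Q)$ must be non-negative. Weak* separation therefore shows that
\begin{equation}\label{eq:bipolar}
u\in\oK_Q\quad\Longleftrightarrow\quad\E_Q[\rho u]\ge-W(\rho)\text{ for every density }\rho .
\end{equation}
In particular $W_{\oK_Q}(\rho Q)=W(\rho)$.

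Let $V=-\inf_{\oK_Q}\cR_Q$. Lemma~\ref{lem:dual} gives $V\le I^c(Q)$, so we may assume that $V<\infty$. The same lemma provides $P'\in\cP$ with
\[
V=W'+\bar D_f(P'\|Q),\qquad W'=W_{\oK_Q}(P'),
\]
and both terms are finite. Let $r$ be given by Lemma~\ref{lem:density}. If $f(s)/s\to\infty$, then $P'=rQ$ and we are done. Assume from now on that $\kappa=\lim_{s\to\infty}f(s)/s$ is finite.

\begin{lemma}\label{lem:approx}
There are densities $\rho_k$ with $\E_Q[(r-\rho_k)_+]\to0$ and $\limsup_kW(\rho_k)\le W'$.
\end{lemma}
\begin{proof}
Let $S\subseteq L^1(Q)\times\R$ consist of the pairs $(\rho',t)$ such that $\rho'\le\rho$ and $t\ge W(\rho)$ for some density $\rho$. This set is convex. It is non-empty, since otherwise \eqref{eq:bipolar} would give $\oK_Q=B$ and $V=\infty$. It suffices to show that $(r,W')$ lies in the closure of $S$.

If it does not, there are $v\in B$ and $\alpha,\beta\in\R$ with
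\[
\E_Q[v\rho']-\beta t\le\alpha<\E_Q[vr]-\beta W'\qquad\text{for all }(\rho',t)\in S.
\]
Since $\rho'$ may be decreased and $t$ increased, we have $\beta\ge0$ and may take $v\ge0$. Fix $u_0\in\cK$. Every density $\rho$ with $W(\rho)<\infty$ satisfies $\E_Q[\rho(\alpha-v)]\ge-\beta W(\rho)$ and $\E_Q[\rho u_0]\ge-W(\rho)$. By \eqref{eq:bipolar}, the function $(\alpha-v+\zeta u_0)/(\beta+\zeta)$ belongs to $\oK_Q$ for every $\zeta>0$. Its $P'$-expectation is thus at least $-W'$. Multiplying by $\beta+\zeta$ and letting $\zeta\to0$ yields
\[
\alpha\ge\E_{P'}[v]-\beta W'\ge\E_Q[vr]-\beta W',
\]
a contradiction.
\end{proof}

We return to the theorem. The function $\phi(s)=f(s)-\kappa(s-1)$ is non-increasing on $[0,\infty)$, and $\E_Q[\phi(\rho)]=\E_Q[f(\rho)]$ for densities $\rho$. Since $f^*$ is finite below $\kappa$, we may apply \eqref{eq:density} to constants $g\uparrow\kappa$. This gives
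\begin{equation}\label{eq:phi}
\E_Q[\phi(r)]\le\bar D_f(P'\|Q).
\end{equation}
Moreover $\phi(\theta r)\in L^1(Q)$ for every $0<\theta\le1$. On $\{r\le1\}$ this follows by iterating the inequality in the definition of a moderate function. On $\{r>1\}$ it follows from $\phi(r)\le\phi(\theta r)\le\phi(\theta)$.

Fix $0<\epsilon<1/2$ and let $N_k=\{\rho_k<(1-\epsilon)r\}$. For every $a>0$,
\[
Q(N_k)\le Q(0<r<a)+\frac{\E_Q[(r-\rho_k)_+]}{\epsilon a},
\]
so $Q(N_k)\to0$. Pass to a subsequence, indexed by $k\ge0$, such that $W(\rho_k)\le W'+\epsilon$ for all $k$ and
\[
\E_Q\big[|\phi((1-\epsilon)^2r)|1_{N_0}\big]+\sum_{k\ge1}\E_Q\big[|\phi(\epsilon2^{-k-1}r)|1_{N_{k-1}}\big]\le\epsilon .
\]
The density $\rho=(1-\epsilon)\rho_0+\epsilon\sum_{k\ge1}2^{-k}\rho_k$ satisfies $W(\rho)\le W'+\epsilon$, because $W$ is a supremum of continuous linear functionals on $L^1(Q)$. Outside $N_0$ we have $\rho\ge(1-\epsilon)^2r$, and on $N_{k-1}\setminus N_k$ we have $\rho\ge\epsilon2^{-k-1}r$. These sets cover $\Omega$ up to a null set. Since $\phi$ is non-increasing,
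\[
I^c(Q)\le W(\rho)+\E_Q[\phi(\rho)]\le W'+\E_Q[\phi((1-\epsilon)^2r)]+2\epsilon .
\]
Let $\epsilon\to0$. Dominated convergence and \eqref{eq:phi} give $I^c(Q)\le V$. \qed

\section{Proof of Theorem~\ref{thm:main}}

We first show that randomization can be removed at an optimum. No uniform integrability of the losses is available. The proof uses instead that their deviations from the optimum are controlled from above on one part of $\Omega$ and from below on the rest, so that they cannot cancel in an average.

\begin{lemma}\label{lem:pure}
Let $f$ be smooth and $Q\in\cP_c$. Let each $y_k$ be a finite convex combination of integrable losses $\ell_h$. Suppose that $y_k\to y^\star$ in $L^1(Q)$ and $\E_Q[y^\star]=-I(Q)$. Then there are $h_k\in\dom\lambda$ with $\ell_{h_k}\to y^\star$ in $L^1(Q)$.
\end{lemma}
\begin{proof}
Let $P'$ attain the finite value $I(Q)$, and let $r$ be given by Lemma~\ref{lem:density}. For $h\in\dom\lambda$ with integrable loss, put $\gamma_h=\gamma(r,h)$ and $e(h)=\E_Q[\ell_h]+I(Q)$. By \eqref{eq:density},
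\begin{align*}
0\le\E_Q[\gamma_h]&\le\E_Q[f^*(h)]+\bar D_f(P'\|Q)-\E_{P'}[h]\\
&\le\E_Q[\ell_h]+\bar D_f(P'\|Q)+\lambda^*(P-P')=e(h).
\end{align*}
Write $\langle\cdot\rangle_k$ for the average over $h$ with the weights that define $y_k$. Then $\langle e(h)\rangle_k\to0$, and hence $\langle\gamma_h\rangle_k\to0$ in $L^1(Q)$.

\paragraph{Step 1: a pointwise bound.} For $\theta>0$ with $\theta\ne1$, define
\[
F_\theta=\frac{f(\theta r)-f(r)}{\theta-1}-f(r).
\]
This is finite almost everywhere and non-decreasing in $\theta$. As $\theta\to1$ from either side, it converges to $F=rf'(r)-f(r)$, because $f$ is differentiable. On $\{r=0\}$ we read $F=-f(0)$, and this set is null if $f(0)=\infty$.

Substitute $rh=f^*(h)+f(r)-\gamma_h$ into Young's inequality $\theta rh\le f^*(h)+f(\theta r)$. The result is $(\theta-1)(f^*(h)-F_\theta)\le\theta\gamma_h$. Thus, for $0<t\le1/2$,
\begin{equation}\label{eq:sandwich}
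F_{1-t}-\frac{2\gamma_h}{t}\ \le\ f^*(h)\ \le\ F_{1+t}+\frac{2\gamma_h}{t}.
\end{equation}

\paragraph{Step 2: the averages converge.} Average \eqref{eq:sandwich} over $h$, let $k\to\infty$, and then let $t\to0$. This shows that $\langle f^*(h)\rangle_k\to F$ in probability. Now $\langle f^*(h)\rangle_k-y_k$ is a constant for each $k$. These constants converge in probability to the finite function $F-y^\star$, so they converge as numbers. Consequently $F-y^\star$ is constant, $F\in L^1(Q)$, and $\langle f^*(h)\rangle_k\to F$ in $L^1(Q)$.

\paragraph{Step 3: single discriminators converge.} On $\{r\le1\}$ put $\sigma=1$ and $G_t=F_{1+t}$. On $\{r>1\}$ put $\sigma=-1$ and $G_t=F_{1-t}$. By convexity, $f((1+t)r)\le\max\{f(r),f(2)\}$ on the first set, and $f((1-t)r)\le\max\{f(1/2),f(r)\}$ on the second. Since $f$ also has an affine minorant, $G_t$ is integrable. As $t\downarrow0$, the function $|G_t-F|$ decreases to $0$, so $\|G_t-F\|_1\to0$.

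By \eqref{eq:sandwich}, $\sigma(f^*(h)-F)\le|G_t-F|+2\gamma_h/t$. The identity $|a|=2(\sigma a)_+-\sigma a$ now gives
\[
\big\langle\|f^*(h)-F\|_1\big\rangle_k\le2\|G_t-F\|_1+\frac4t\langle e(h)\rangle_k+\big\|\langle f^*(h)\rangle_k-F\big\|_1 .
\]
Letting $k\to\infty$ and then $t\to0$, we see that the left side tends to $0$. We can therefore choose $h_k$ in the $k$-th average with $\|f^*(h_k)-F\|_1+e(h_k)\to0$. The function $\ell_{h_k}-y^\star$ differs from $f^*(h_k)-F$ by a constant and has mean $e(h_k)$. Hence it tends to $0$ in $L^1(Q)$.
\end{proof}

We prove the two halves of the theorem together. Let $(\cC,J)$ be either $(\cK,I)$ or, for moderate $f$, $(\oK_Q,I^c)$. All $Q'\in[Q]$ have the same space $L^1$, with equivalent norms, and $\oK_{Q'}=\oK_Q$. By Lemma~\ref{lem:dual} and Theorem~\ref{thm:ca},
\begin{equation}\label{eq:J}
D(Q')\le I(Q')\le J(Q')=-\inf_{u\in\cC,\ b\in\R}\E_{Q'}[\ell_{u,b}]\qquad\text{for }Q'\in[Q].
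\end{equation}
Non-integrable losses have expectation $+\infty$ and can be ignored. Let $A_0$ be the convex hull of the integrable losses $\ell_h$. It is clear that (iii) implies (ii).

\paragraph{(ii) implies (i).} Let $Q'=wQ\in[Q]$, and let $y_0=\ell_{u,b}$ be integrable with $u\in\cC$. For every $y\in A_0$,
\[
-D(Q')\le\E_{Q'}[y]\le\E_{Q'}[y_0]+\|w\|_\infty\E_Q[(y-y_0)_+].
\]
By (ii), the last term can be made arbitrarily small. Taking the infimum over $y_0$ and using \eqref{eq:J} gives $D(Q')=J(Q')$.

\paragraph{(i) implies (ii).} The set $A_0$ is non-empty because $D(Q)=J(Q)>-\infty$. Let $A$ be the closure of $A_0+L^1_+(Q)$ in $L^1(Q)$. Fix $y_0$ as above and $0<\eta<1$, and define
\[
\Psi(y)=\max_{\eta\le w\le1}\E_Q[w(y-y_0)]=(1-\eta)\E_Q[(y-y_0)_+]+\eta\,\E_Q[y-y_0].
\]
The number $M_0=D(Q)+\E_Q[y_0]$ is finite and does not depend on $\eta$. We have $\E_Q[y-y_0]\ge-M_0$ on $A$. Therefore
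\begin{equation}\label{eq:psi}
(1-\eta)\,\E_Q[(y-y_0)_+]\le\Psi(y)+\eta M_0\qquad\text{for }y\in A .
\end{equation}
For each $w$ with $\eta\le w\le1$, statement (i) at $Q'=wQ/\E_Q[w]$ and \eqref{eq:J} give $\inf_{y\in A_0}\E_Q[w(y-y_0)]\le0$. By Theorem~\ref{thm:fan}, $\inf_{A_0}\Psi\le0$. Now \eqref{eq:psi} yields (ii) as $\eta\to0$.

\paragraph{(i) implies (iii) for smooth $f$.} We keep the same notation. By (ii), $y_0$ is a limit of functions $\max\{y,y_0\}$ with $y\in A_0$, so $y_0\in A$. By \eqref{eq:psi}, $\Psi$ is bounded below on $A$. Theorem~\ref{thm:ekeland} provides $y^\star\in A$ such that $\Psi(y^\star)\le0$ and, for all $y\in A$,
\[
0\le\Psi(y)-\Psi(y^\star)+\frac\eta2\|y-y^\star\|_1\le\max_{\eta/2\le w\le2}\E_Q[w(y-y^\star)].
\]
By Theorem~\ref{thm:fan}, a single $w$ with $\eta/2\le w\le2$ satisfies $\E_Q[w(y-y^\star)]\ge0$ for all $y\in A$. Put $Q'=wQ/\E_Q[w]\in[Q]$. Using (i) and \eqref{eq:J},
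\[
\E_{Q'}[y^\star]=\inf_{y\in A}\E_{Q'}[y]=-D(Q')=-I(Q').
\]
Write $y^\star=\lim_k(y_k+z_k)$ with $y_k\in A_0$ and $z_k\ge0$. Since $\E_{Q'}[y_k]\ge\E_{Q'}[y^\star]$, we have $\E_{Q'}[z_k]\to0$, and so $y_k\to y^\star$. Lemma~\ref{lem:pure}, applied at $Q'$, gives $h_k$ with $\ell_{h_k}\to y^\star$ in $L^1(Q')$ and hence in $L^1(Q)$. By \eqref{eq:psi},
\[
\inf_h\E_Q[(\ell_h-y_0)_+]\le\E_Q[(y^\star-y_0)_+]\le\frac{\eta M_0}{1-\eta}.
\]
Letting $\eta\to0$ proves (iii). \qed

\begin{proof}[Proof of Proposition~\ref{prop:kink}]
Let $s>0$ have $\partial f(s)=[\alpha,\beta]$ with $\alpha<\beta$. On $\Omega=\{1,2,3\}$ choose positive probability vectors $P=(p_x)$ and $Q=(q_x)$ such that $p_1/q_1=s$ and $f$ is differentiable at $p_2/q_2$. This is possible because $f$ has only countably many points of non-differentiability. Let $H=\{h:h(1)\notin(\alpha,\beta)\}$. The function $f^*$ is affine on $[\alpha,\beta]$ with slope $s$, so the restriction does not lower the objective. Thus $D(Q')=\bar D_f(P\|Q')\ge I(Q')$ for all $Q'$, and (i) holds.

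Choose $g$ with $g(x)\in\partial f(p_x/q_x)$ for all $x$ and $g(1)=(\alpha+\beta)/2$. Then $y_0=f^*(g)-\E_P[g]$ has the form $\ell_{u,b}$ with $u\in\cK$, and $\E_Q[y_0]=-D(Q)$. Suppose that $\E_Q[(\ell_{h_k}-y_0)_+]\to0$ with $h_k\in H$. Since $\E_Q[\ell_{h_k}]\ge\E_Q[y_0]$, we get $\ell_{h_k}\to y_0$ pointwise and $\gamma(p_x/q_x,h_k(x))\to0$ for each $x$.

By Fact~\ref{fact:gap}, $h_k(2)\to g(2)$, and along a subsequence $h_k(1)$ tends to $\alpha$ or to $\beta$. Since the gaps tend to $0$, the difference $f^*(h_k(x))-f^*(g(x))$ tends to $0$ at $x=2$ and to $\pm s(\beta-\alpha)/2$ at $x=1$. But this difference equals $\ell_{h_k}(x)-y_0(x)$ plus a constant independent of $x$, a contradiction.
\end{proof}

\section{Proofs of Theorem~\ref{thm:gap} and Corollary~\ref{cor:compact}}

Throughout this section, $D(Q)=-\inf_{\cK_0}\cR_Q$ and $I(Q)=-\inf_\cK\cR_Q$. The main step is the following lemma.

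\begin{lemma}\label{lem:pinsker}
Suppose that $\mu\in\cP_c$, that $\cK_0$ is bounded in $L^\infty(\mu)$, and that $\Gamma_{\KL}<\infty$. Then for every $u\in\cK$,
\[
\inf_{v\in\cK_0}\E_\mu[(v-u)_+]\le2\sqrt{e^{\Gamma_{\KL}}-1}.
\]
\end{lemma}
\begin{proof}
Fix $\Gamma>\Gamma_{\KL}$ and $\tau>0$. Let $\psi$ be an antiderivative of $t\mapsto\tau/(\tau+t_-)$. It is convex, $1$-Lipschitz and continuously differentiable. The closure of $\cK$ in $L^2(\mu)$ is convex, weakly compact and bounded in $L^\infty(\mu)$. So $u'\mapsto\E_\mu[\psi(u'-u)]$ has a bounded minimizer $u^\star$ on this closure.

Put $t=u^\star-u$ and $w=\tau/(\tau+t_-)\in(0,1]$. The first-order condition is
\begin{equation}\label{eq:foc}
\E_\mu[w(u'-u^\star)]\ge0\qquad\text{for all }u'\in\cK .
\end{equation}
Taking $u'=u$ gives $\E_\mu[t_+]\le\E_\mu[wt_-]\le\tau$.

Define probability measures $P'\propto w\mu$ and $Q\propto e^{-u^\star}P'$. Then $D(Q)$ is finite, and $\cR_Q(u^\star)\ge-I(Q)$ by bounded convergence. So there is $v\in\cK_0$ with $\cR_Q(v)\le\cR_Q(u^\star)+\Gamma$. For $z=v-u^\star$, this says that $\E_{P'}[e^z]\le e^\Gamma$, while \eqref{eq:foc} says that $\E_{P'}[z]\ge0$. Since $z_+^2\le2(e^z-1-z)$,
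\[
\E_\mu[wz_+^2]\le\E_{P'}[z_+^2]\le2(e^\Gamma-1).
\]
The inequality $(z-a)_+\le z_+^2/(4a)$, with $a=\tau+t_-$, gives
\[
(v-u)_+=(t+z)_+\le t_++\tau+(z-\tau-t_-)_+\le t_++\tau+\frac{wz_+^2}{4\tau}.
\]
Hence $\E_\mu[(v-u)_+]\le2\tau+(e^\Gamma-1)/(2\tau)$. Take $\tau=\frac12\sqrt{e^\Gamma-1}$ and let $\Gamma\downarrow\Gamma_{\KL}$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:gap}(a).} By Fact~\ref{fact:R}, $\cR_Q(v)\le\cR_Q(u)+\sup_x(v-u)_+$, which gives $\Gamma_f\le\delta$.

Now let $\cK_0$ be compact and $0<t<\delta$. There is $u\in\cK$ such that the open sets $\{v:v(x)-u(x)>t\}$, $x\in\Omega$, cover $\cK_0$. Let a finite set $S\subseteq\Omega$ index a subcover. Take $f(s)=\tau s\log s$ and $Q\propto\sum_{x\in S}e^{-u(x)/\tau}\delta_x$. For all $v\in\cK_0$,
\[
\cR_Q(v)-\cR_Q(u)=\tau\log\Big(\frac1{|S|}\sum_{x\in S}e^{(v(x)-u(x))/\tau}\Big)\ge t-\tau\log|S|.
\]
Thus $D(Q)<\infty$ and $\Gamma_f\ge t-\tau\log|S|$. Let $\tau\to0$ and then $t\uparrow\delta$. \qed

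\paragraph{Proof of Theorem~\ref{thm:gap}(b).} Given $Q$ and $u\in\cK$, let $\mu\propto e^uQ$. For $v\in\cK_0$ we have $v-u\le2M$, so
\[
\cR_Q(v)-\cR_Q(u)=\log\E_\mu[e^{v-u}]\le\log\big(1+e^{2M}\E_\mu[(v-u)_+]\big).
\]
This proves the upper bound, and Lemma~\ref{lem:pinsker} proves the lower bound.

For optimality, let $P$ be uniform on $\Omega=\{-1,1\}$ and let $0<\epsilon\le1/3$. First take $H=\{\pm\epsilon x+b:b\in\R\}$. The choice $u=0$, $\mu=P$ shows that $\Delta\ge\epsilon/2$. The inequalities of Jensen and Hoeffding give $a\E_Q[x]\le\cR_Q(ax)\le a\E_Q[x]+a^2/2$. Hence $\Gamma_{\KL}\le\epsilon^2/2\le2\Delta^2$.

Next take $\lambda(ax+b)=\epsilon(1-a^2)$ for $|a|\le1$, and $\infty$ otherwise. Every element of $\cK$ has the form $ax+c$ with $|a|\le1$ and $c\ge0$, so $\Delta\le\epsilon$. For $Q=P$, the values of $\cR_Q$ on $\cK_0$ are $\epsilon(1-a^2)+\log\cosh a\ge\epsilon$, because $\log\cosh a\ge a^2/3$ on $[-1,1]$. Since $0\in\cK$, we get $\Gamma_{\KL}\ge\epsilon\ge\Delta$. In both examples $\Delta$ is positive and tends to $0$ with $\epsilon$. \qed

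\paragraph{Proof of Corollary~\ref{cor:compact}.} Statement (a) gives $\delta=0$, and hence (b). Each of (b) and (c) implies (d), because $I=I^c$ for the KL-divergence by Lemma~\ref{lem:density}.

\emph{(a) implies (c).} By (a), the convex set $U=\cK+L^\infty_+(Q)$ equals $\cK_0+L^\infty_+(Q)$. Suppose that $u_k\to u$ almost everywhere, where $u\in B$ and $u_k\ge v_k$ almost everywhere with $v_k\in\cK_0$. A pointwise cluster point $v\in\cK_0$ of $(v_k)$ satisfies $v\le\limsup_kv_k\le u$ almost everywhere, so $u\in U$. The intersection of $U$ with any closed ball of $L^\infty(Q)$ is therefore closed in $L^2(Q)$. Being convex, it is weakly closed there, and hence weak* closed in $L^\infty(Q)$. By the Krein--\v{S}mulian theorem, $U$ is weak* closed. Theorem~\ref{thm:ca} and the monotonicity of $\cR_Q$ now give $I^c(Q)=-\inf_{\cK_0}\cR_Q=D(Q)$.

\emph{(d) implies (a).} Let $P'\in\cP_c$ and $v\in\cK_0$, and take $Q\propto e^{-v}P'$. Then $\KL(P'\|Q)=\E_{P'}[v]-\cR_Q(v)$, so (d) gives
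\[
W(P')+\E_{P'}[v]-\cR_Q(v)\ge D(Q)\ge-\cR_Q(v).
\]
As $v$ is arbitrary, $W(P')\ge\lambda^*(P-P')$. Hence $D\ge I^c$ everywhere, and $\Gamma_{\KL}=0$.

Fix $u\in\cK$. For a finite non-empty $S\subseteq\Omega$, apply Lemma~\ref{lem:pinsker} with $\mu$ uniform on $S$. It shows that the closed set $\{v\in\cK_0:v\le u+\epsilon\text{ on }S\}$ is non-empty for every $\epsilon>0$. These sets have the finite intersection property, and any point of their intersection satisfies $v\le u$. \qed

\section{Proof of Theorem~\ref{thm:rigid}}

The class of a linear $f$-GAN is convex and shift invariant, so it satisfies the duality. Conversely, assume the duality for all empirical $P$ and all finitely supported $Q$.

For fixed $Q$, the quantities $D_{f,H}(P\|Q)$ and $I_{f,H}(P\|Q)$ are the suprema of $\E_P[h]-\cR_Q(h)$ over $\{h_\theta\}$ and over its convex hull. The $h_\theta$ are uniformly bounded on any finite set $S$, so both quantities are continuous in the weights of a distribution $P$ on $S$. The duality therefore extends from rational weights to all finitely supported $P$.

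\paragraph{$H$ is convex.} Fix $x_0\in\Omega$, $g\in\conv H$, and a finite set $S$ containing $x_0$. We claim that there are $c\in\R$, $r:S\to(0,\infty)$, and a distribution $Q$ with positive weights on $S$, such that
\[
f'(r)=g+c\ \text{ on }S,\qquad\E_Q[r]=1 .
\]
If $g$ is constant on $S$, take $r=1$. Otherwise, note that the range of $f'$ is an unbounded open interval containing $f'(1)$. We can thus choose $c$ so that the values of $g+c$ on $S$ lie in this range and fall on both sides of $f'(1)$. Then $r=(f')^{-1}(g+c)$ takes values on both sides of $1$, and suitable weights exist.

Put $P=rQ$. For every $h\in B$,
\[
\E_P[h]-\E_Q[f^*(h)]=\E_Q[f(r)]-\E_Q[\gamma(r,h)],
\]
and the last term vanishes for $h=g+c$. So $D(Q)=I(Q)\ge\E_Q[f(r)]$, and there are $h_k\in H$ with $\gamma(r,h_k)\to0$ on $S$. By Fact~\ref{fact:gap}, $h_k\to g+c$ on $S$. Since $\Theta$ is compact, the closed set
\[
\{\theta\in\Theta:h_\theta-h_\theta(x_0)=g-g(x_0)\text{ on }S\}
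\]
is non-empty. As $S$ varies, these sets have the finite intersection property. Hence $g\in H$.

\paragraph{$H$ is linear.} The set $H_0=\{h_\theta-h_\theta(x_0):\theta\in\Theta\}$ is now known to be convex. Suppose that it contains $p+2$ linearly independent functions. They remain independent on some finite set $S$, so the restriction of $H_0$ to $S$ contains a simplex of dimension $p+1$. This restriction is a Lipschitz image of $\Theta\subset\R^p$ and has Hausdorff dimension at most $p$, a contradiction.

The span of $H_0$ thus has a basis $\varphi$ of at most $p+1$ bounded functions. The coordinate vectors of the elements of $H_0$ form a convex set $A$, and $H=\{a^\top\varphi+b:a\in A,\ b\in\R\}$. \qed

\end{document}
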